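# Optimal Convergence Rates When the Ideal Diagonal Iteration Is Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dennis and Walker showed that a method $x_{k+1}=x_k-B_k^{-1}F(x_k)$ can converge locally at nearly the rate of an ideal stationary iteration with $B_k\equiv B_*$. We determine how much of that rate can be obtained globally when $B_*$ is unknown. Suppose that $B_*$ is positive diagonal and known to within a factor $\omega$, and that the ideal iteration contracts by a factor $r$ in the $B_*$-norm. In the worst case over smooth nonlinear $F$ and over all dimensions, the best possible convergence factor is $1-(1+o(1))(1-r)/\omega$ as $\omega(1-r)\to0$. It is attained by never updating the matrix. The lower bound holds even for randomized methods which receive all derivatives of $F$ at many points per step. If nothing is known about the entries of $B_*$ and $\kappa=(1+r)/(1-r)$ is large, the worst-case number of steps per digit has order $\kappa^2$ instead of $\kappa$. For gradient mappings it has order $\kappa$ instead of $\sqrt\kappa$. A single Jacobi-secant matrix suffices to attain both orders.

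## 1. Introduction.

This paper takes up a question raised by the local theory of Dennis and Walker [3]. They study methods

$$x_{k+1}=x_k-B_k^{-1}F(x_k) \tag{1.1}$$

for solving $F(x)=0$ in which the matrices $B_k$ have a structure, such as being diagonal, that $F'$ lacks. Their standard of comparison is an ideal stationary iteration with $B_k\equiv B_*$. If $(x_0,B_0)$ is near $(x_*,B_*)$ and the updates are of bounded deterioration, then (1.1) is nearly as fast as that iteration. For the Jacobi-secant method they take $B_*=\operatorname{diag}F'(x_*)$. The best diagonal matrix can be much better than this one, and one would like the updates to discover it. We show that, for large nonlinear systems, no method can be guaranteed to do so in time to be of use.

Let $|\cdot|$ be the Euclidean norm and $|v|_B^2=v^TBv$. We assume that $F:R^n\to R^n$ is $C^\infty$ and that, for some positive diagonal $B_*$ and some $r\in(0,1)$,

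$$|s-B_*^{-1}y|_{B_*}\le r|s|_{B_*}\quad\text{whenever } s=x'-x,\ \ y=F(x')-F(x). \tag{1.2}$$

Then $F$ has a unique zero $x_*$. Put $c=1-r^2$ and $\kappa=(1+r)/(1-r)$, so that $1/\kappa\le c\le4/\kappa$. Squaring shows that (1.2) is equivalent to

$$|y|_{B_*^{-1}}^2+c|s|_{B_*}^2\le2s^Ty. \tag{1.3}$$

For $F=\nabla f$ it is equivalent to $(1-r)B_*\preceq\nabla^2f\preceq(1+r)B_*$.

Prior knowledge is expressed by a diagonal $B_0$ with $B_0\preceq B_*\preceq\omega B_0$. After a change of variables we may take $B_0=I$ and $x_0=0$. Let $\mathcal F(r,\omega)$ be the resulting class of maps, and let $\mathcal G(r,\omega)$ be its subclass of gradients. By $\omega=\infty$ we mean that $B_*$ is an arbitrary positive diagonal matrix.

We allow methods far more general than (1.1). In each round, a *$k$-round method* chooses up to $e^{\sqrt n}$ points anywhere in $R^n$, using the earlier answers and random choices. At each point it receives the germ of $F$ (of $f$, for the class $\mathcal G$), and hence all derivatives. After $k$ rounds it returns a point $\hat x$. It knows $r$ and $\omega$, and its arithmetic is free. A step of Newton's method, a Newton-iterative method, a least-change secant method or the Jacobi-secant method takes one round.

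Call $\rho$ *attainable* for a class if there is a constant $M$ such that, for every $n$ and $k$, some $k$-round method achieves

$$|\hat x-x_*|_{B_*}\le M\rho^k|x_0-x_*|_{B_*}$$

with probability at least $1/2$ on every $n$-dimensional member of the class. Let $\rho_{\mathcal F}(r,\omega)$ and $\rho_{\mathcal G}(r,\omega)$ be the infima of the attainable factors. Our main result is that

$$\frac{c}{2\omega}\ \le\ 1-\rho_{\mathcal F}(r,\omega)\ \le\ \bigl(1+50\sqrt{c\omega}\bigr)\frac{c}{2\omega}\qquad\text{if }\sqrt{c\omega}\le\frac1{200}. \tag{1.4}$$

The left inequality comes from $B_k\equiv\omega B_0$. So to leading order, including the constant, the whole error in $B_0$ must be paid for. We also prove that, for $\kappa$ above an absolute constant and all $\omega\in[1,\infty]$,

$$1-\rho_{\mathcal F}(r,\omega)\asymp\frac1{\kappa\min\{\omega,\kappa\}},\qquad 1-\rho_{\mathcal G}(r,\omega)\asymp\frac1{\sqrt{\kappa\min\{\omega,\kappa\}}}, \tag{1.5}$$

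where $\asymp$ means equality up to absolute constant factors.

Several authors have designed methods which compete with the best diagonal matrix on gradient mappings. The multidimensional backtracking of Kunstner, Portella, Schmidt and Harvey [9] reduces $f-f(x_*)$ by the factor $1-1/(\sqrt{2n}\,\kappa)$ on accepted steps. Gao, Chu, Ye and Udell [5] obtain order $\kappa$ steps per digit asymptotically. Tyurin, Pham, Khrulkov and Oseledets [14] report order $\sqrt\kappa+\log n$ steps per digit after a warm-up phase. For strongly monotone equations with Lipschitz Jacobian, Jiang and Mokhtari [7] obtain superlinear convergence after $O(n)$ steps. Our results show that a learning cost of this general kind is unavoidable.

For positive definite linear systems, Jambulapati et al. [6] show that Jacobi scaling at worst squares the optimal condition number, and that this can happen. That is a limitation of one scaling. Formula (1.5) says that on nonlinear problems every method suffers the same squaring.

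The classical lower bounds of Nemirovski and Yudin [11] and Nesterov [12], and that of Park and Ryu [13] for contractions, concern a known norm, which is the case $\omega=1$. We borrow their idea of a chain of variables which can be uncovered only one at a time. Random frames and flat regions have been used against randomized, second-order and parallel methods in [1], [2], [10] and [15]. The new difficulty is to hide the chain while keeping it easy for some diagonal iteration.

Section 2 gives the upper bounds, which are elementary. Section 3 constructs a suitable random frame and proves a general lower bound. We apply it to equations in section 4 and to minimization in section 5.

## 2. Convergence results.

The following observations are essentially known; compare [6] and [14].

**Theorem 2.1.** Let $F$ satisfy (1.2), and let $B_0\preceq B_*\preceq\omega B_0$. Then (1.1) with $B_k\equiv\omega B_0$ satisfies

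$$|x_k-x_*|_{B_0}^2\le(1-c/\omega)^k|x_0-x_*|_{B_0}^2.$$

If $F=\nabla f$, then Nesterov's method in the $B_0$ inner product satisfies

$$|x_k-x_*|_{B_0}^2\le(1+\kappa\omega)\bigl(1-(\kappa\omega)^{-1/2}\bigr)^k|x_0-x_*|_{B_0}^2.$$

*Proof:* Inequality (1.3) remains true when $(B_*,c)$ is replaced by $(\omega B_0,c/\omega)$. This gives the first assertion. For the second, $(1-r)B_0\preceq\nabla^2f\preceq(1+r)\omega B_0$. Thus $f$ has condition number at most $\kappa\omega$ in the $B_0$ inner product, and the assertion is the standard estimate of [12, §2.2]. ∎

**Theorem 2.2.** Let $F$ satisfy (1.2), and let $u_i$ be the $i$th coordinate vector. For any $x$ and any nonzero $h_1,\dots,h_n$, the scaled Jacobi-secant matrix

$$B_0=\frac1{1+r}\operatorname{diag}\left(\frac{F_i(x+h_iu_i)-F_i(x)}{h_i}\right)$$

satisfies $B_0\preceq B_*\preceq\kappa B_0$.

*Proof:* Take $s=h_iu_i$ in (1.2) and keep only the $i$th component on the left. The $i$th quotient then lies between $(1-r)(B_*)_{ii}$ and $(1+r)(B_*)_{ii}$. ∎

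One round therefore replaces $\omega$ by $\min\{\omega,\kappa\}$. Passing to the $B_*$-norm costs a factor independent of $n$. This proves the lower estimates for $1-\rho_{\mathcal F}$ and $1-\rho_{\mathcal G}$ in (1.4) and (1.5).

## 3. Limits on the speed of convergence.

We construct orthonormal vectors $e_1,\dots,e_T$ and a set $U$ of coordinates with two features. Each $e_t$ is unpredictable from its predecessors. Yet slowly varying combinations of the $e_t$ lie mostly on $U$, while rapidly varying ones lie mostly off $U$. A diagonal matrix which distinguishes $U$ can then precondition a chain built on the $e_t$, but a method cannot find $U$ ahead of time.

We first fix the parameters. Let $\kappa\ge2$, $\ \omega,\ell\in[1,\kappa]$, $\ 1/2\le\rho\le1-\kappa^{-3}$ and $k\ge1$. Set

$$K=\kappa\rho^{-k},\qquad L=\lceil1/(1-\rho)\rceil,\qquad T=k+2L.$$

The letter $C$ denotes absolute constants which may change from line to line; for example, $T\le K^C$. We take

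$$\delta_0=K^{-C_1},\qquad \eta=\delta_0^2,\qquad n\ge K^{C_2},\qquad \delta(x)=\delta_0\sqrt{1+|x|^2}.$$

Here $C_1$ is a large absolute constant and $C_2$ is large in terms of $C_1$. No constant $C$ depends on $C_1$ or $C_2$. Hence an error of size $K^C\delta_0$ can be made smaller than any fixed negative power of $K$.

Define $D$ on $R^T$ by $(Da)_t=a_t-a_{t+1}$, with $a_{T+1}=0$, and put

$$P=(I+\ell D)^{-1},\qquad V(a)=|a|^2-|Pa|^2.$$

With $\lambda=\ell/(\ell+1)$, we have $P_{jt}=(1-\lambda)\lambda^{t-j}$ for $t\ge j$, and $P_{jt}=0$ otherwise. Each row and column of $P$ has sum at most $1$ and squared norm at most $1/(2\ell)$. Thus $P$ averages over about $\ell$ indices, and $V$ measures variation on that scale.

**Lemma 3.1.** For $a\in R^T$ and $1\le j\le T$,

$$|(I-P)a|^2\le V(a)\le|a|^2, \tag{3.1}$$

$$|PD^Ta|^2\le2V(a)/\ell^2+a_T^2/\ell, \tag{3.2}$$

$$V(a)\le C\Bigl(\ell a_1^2+\ell^2\sum_{t<j}(a_t-a_{t+1})^2+\ell a_j^2+\sum_{t>j}a_t^2\Bigr). \tag{3.3}$$

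*Proof:* Let $m=Pa$, so that $a=m+\ell Dm$. Since $2m^TDm=|Dm|^2+m_1^2$,

$$V(a)=\ell(\ell+1)|Dm|^2+\ell m_1^2. \tag{3.4}$$

This gives (3.1). With $m_0=\lambda m_1$, direct summation gives

$$(PD^Ta)_t=m_t-m_{t-1}+(1-\lambda)\lambda^{T-t+1}a_T.$$

By (3.4), $\sum_{t=1}^T(m_t-m_{t-1})^2\le V(a)/\ell^2$, and (3.2) follows.

Since $\sqrt V$ is a seminorm bounded by $|\cdot|$, it suffices to prove (3.3) when $a_t=0$ for $t>j$. Then $Da=d+a_ju_j$, where $d$ contains the differences with $t<j$. From $Dm=PDa$ and $m_1=a_1-\ell(PDa)_1$ we obtain

$$|Dm|\le|d|+\ell^{-1/2}|a_j|,\qquad |m_1|\le|a_1|+\ell^{1/2}|d|+|a_j|.$$

Substitute these in (3.4). ∎

**Lemma 3.2.** There are a random matrix $E=[e_1,\dots,e_T]\in R^{n\times T}$ with orthonormal columns and a random set $U$ of coordinates, generated in $T$ stages, with the following properties.

(i) The vector $e_t$ is determined by stages $1,\dots,t$. Conditionally on stages $1,\dots,t-1$, every fixed $x$ satisfies

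$$\Pr\{|e_t^Tx|>\eta|x|\}\le4\exp\bigl(-\eta^3n/(32T)\bigr).$$

(ii) For every $a$, the restriction $(Ea)_U$ satisfies $\bigl|\,|(Ea)_U|-|Pa|\,\bigr|\le2\eta|a|$.

*Proof:* Let $N=\lfloor\eta n/(4T)\rfloor$. Then $N\ge\eta n/(8T)\ge T/\eta$. For $1\le j\le T$ and $0\le t\le T$ put

$$M_{jt}=1-(1-\eta)\sum_{s>t}P_{js}\in[\eta,1],\qquad n_{jt}=\lceil N/M_{jt}\rceil,\qquad m_{jt}=N/n_{jt}.$$

The integers $n_{jt}$ are nonincreasing in $t$, with $n_{jT}=N$, and $0\le M_{jt}-m_{jt}\le1/N$. Hence $\tilde P_{jt}=m_{jt}-m_{j,t-1}$ is nonnegative and lies within $1/N$ of $(1-\eta)P_{jt}$. It follows that $|\tilde P-P|\le2\eta$ and that the column sums $\pi_t$ of $\tilde P$ are at most $1$.

Fix disjoint sets of coordinates $A_{10},\dots,A_{T0}$ of sizes $n_{j0}$, and $J_1,\dots,J_T$ of size $2N$ each. Their total size is at most $4TN/\eta\le n$. At stage $t$ choose, uniformly and independently, subsets $A_{jt}\subset A_{j,t-1}$ of sizes $n_{jt}$ and a subset $J_t'\subset J_t$ of size $N$. Writing $\mathbf 1$ for indicator vectors, define

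$$g_{jt}=\frac{m_{jt}}{\sqrt N}\mathbf 1_{A_{jt}},\qquad e_t=\sum_j(g_{jt}-g_{j,t-1})+\sqrt{\frac{1-\pi_t}{2N}}\,\bigl(2\cdot\mathbf 1_{J_t'}-\mathbf 1_{J_t}\bigr),$$

and let $U=\bigcup_jA_{jT}$.

For $s\le t$ we have $g_{js}^Tg_{jt}=m_{js}$. The increments $g_{jt}-g_{j,t-1}$ are therefore mutually orthogonal, with squared norms $\tilde P_{jt}$. So the $e_t$ are orthonormal. On $A_{jT}$ the vector $e_t$ has the constant value $\tilde P_{jt}/\sqrt N$. Thus $|(Ea)_U|=|\tilde Pa|$, which proves (ii).

Given the earlier stages, an element of $A_{j,t-1}$ is selected with probability $m_{j,t-1}/m_{jt}$. Hence

$$e_t^Tx=\sum_i\alpha_ix_i(I_i-\mathbb EI_i),\qquad 0\le\alpha_i\le\sqrt{2/N},$$

where the $I_i$ are the selection indicators of stage $t$. These are negatively associated [8]. Therefore [4], for coefficients $b_i$ of one sign, they obey Hoeffding's inequality

$$\Pr\Bigl\{\Bigl|\sum b_i(I_i-\mathbb EI_i)\Bigr|>z\Bigr\}\le2\exp\Bigl(-2z^2\Big/\sum b_i^2\Bigr).$$

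Apply it separately to the positive and negative components of $x$, with $z=\eta|x|/2$. The result is $4\exp(-N\eta^2/4)$, which proves (i). ∎

From now on, **$B_*$ is the diagonal matrix with entries $1$ on $U$ and $\omega$ elsewhere.** Then

$$|v|_{B_*}^2=|v|^2+(\omega-1)|v_{U^c}|^2,\qquad |v|_{B_*^{-1}}^2=|v|^2/\omega+(1-1/\omega)|v_U|^2.$$

Write $v=Ea+v_\perp$ with $E^Tv_\perp=0$. By (ii), $|(Ea)_U|^2$ and $|(Ea)_{U^c}|^2$ are within $4\eta|a|^2$ of $|Pa|^2$ and $V(a)$ respectively. Therefore

$$|v|_{B_*}^2\le|a|^2+2\omega V(a)+2\omega|v_\perp|^2+8\omega\eta|a|^2, \tag{3.5}$$

$$|v|_{B_*^{-1}}^2\le|a|^2/\omega+2|Pa|^2+2|v_\perp|^2+8\eta|a|^2. \tag{3.6}$$

We also note that if $|e_t^Tx|\le\eta|x|$ and $|x'-x|\le2\eta$, then

$$|e_t^Tx'|\le3\eta\sqrt{1+|x'|^2}<\delta(x')/(2\ell). \tag{3.7}$$

**Theorem 3.3.** Suppose that each outcome of Lemma 3.2 is assigned a map $F\in\mathcal F(r,\omega)$, and that the following conditions hold.

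(A) For $1\le i\le k$ there is a smooth map $F^{(i)}$, determined by $e_1,\dots,e_i$, which agrees with $F$ near every $x$ such that $|e_t^Tx|\le\eta|x|$ for all $t\ge i$.

(B) Some $\bar a\in R^T$ satisfies $\bar a_t\ge\rho^t-\rho^T$ for all $t$, $\ |\bar a|^2\le4L$, and $|F(E\bar a)|\le K^C\delta_0$.

Then for every $k$-round method there is an outcome for which, with probability at least $9/10$,

$$|\hat x-x_*|\ge\tfrac1{50}\,\rho^k\,|x_0-x_*|. \tag{3.8}$$

If $F=\nabla f$ and (A) holds for $f$, the same is true of methods which receive germs of $f$.

*Proof:* Fix the random choices of the method. Consider a simulated run in which round $i$ is answered using $F^{(i)}$; if the method is undefined on some answers, extend it arbitrarily. The points of round $i$ are determined by stages $1,\dots,i-1$. Count the output as a point of round $k+1$.

By Lemma 3.2(i), every point $x$ of every round $i$ satisfies $|e_t^Tx|\le\eta|x|$ for all $t\ge i$, except with probability at most

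$$4(k+1)T\exp\bigl(\sqrt n-\eta^3n/(32T)\bigr)\le1/10.$$

On this event, (A) and induction show that the simulated run is the true run.

By (1.3) and (B), $|x_*-E\bar a|\le(2/c)|F(E\bar a)|\le\rho^k/40$. In particular $|x_*|\le2.5\sqrt L$. Since $1/8\le\rho^L\le1/e$,

$$\bar a_t\ge\rho^k\rho^L(1-\rho^L)\ge\rho^k/10\qquad(k<t\le k+L).$$

If $|\hat x|>2|x_*|$, then (3.8) is immediate. Otherwise $|e_t^T\hat x|\le2\eta|x_*|\le\rho^k/40$ for these $L$ indices. Hence $|\hat x-x_*|\ge\sqrt L\,\rho^k/20$, which gives (3.8). Averaging over the choices of the method and selecting an outcome completes the proof. ∎

The next lemma supplies the vector $\bar a$.

**Lemma 3.4.** Let $A_0\in R^{T\times T}$ have nonpositive off-diagonal entries and positive row sums. Suppose that $w_t=\rho^t-\rho^T$ satisfies $(A_0w)_t\le0$ for $t\ge2$. Then there are $\bar a$ and a scalar $b$ with $\bar a_1=1$, $\ A_0\bar a=bu_1$, and $w_t\le\bar a_t\le1$ for all $t$.

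*Proof:* The submatrix on the indices $2,\dots,T$ is a strictly diagonally dominant M-matrix, so it has a nonnegative inverse. This determines $\bar a$. It also shows that $v\ge0$ whenever $v_1\ge0$ and $(A_0v)_t\ge0$ for $t\ge2$. Apply this to $\bar a-w$ and to $\mathbf 1-\bar a$. ∎

## 4. Nonlinear equations.

The map in this section is close to the linear chain $\omega D^T+(c/2)I$, whose solution decays by about $1-c/(2\omega)$ per index. We add a small multiple of $I-P$, which makes the chain compatible with $B_*$ and hardly changes the decay. We then switch off the part of the chain which has not been reached.

**Theorem 4.1.** Let $\omega\ge1$ and $\theta=\sqrt{c\omega}\le1/200$, and put

$$\rho=1-(1+50\theta)\frac c{2\omega}.$$

Let $k\ge1$ and $n\ge(\kappa\rho^{-k})^{C_2}$. Then for every $k$-round method there is an $F\in\mathcal F(r,\omega)$ on $R^n$ for which (3.8) holds with probability at least $9/10$.

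*Proof:* Set

$$\ell=\omega/\theta,\quad \sigma=1-\theta,\quad \beta=16\theta^2,\quad \mu=(1+8\theta)c/2,\quad A=\omega D^T+\beta(I-P).$$

The standing assumptions of section 3 hold, and $\mu\le c\le\theta^2$. We have $2p^TD^Tp=|D^Tp|^2+p_T^2$ and $2p^T(I-P)p\ge V(p)$. Together with (3.1), these give

$$2p^TAp\ge\omega|D^Tp|^2+\omega p_T^2+\beta V(p),\qquad |Ap|^2\le4\omega\,p^TAp. \tag{4.1}$$

For $\delta>0$ let $Q_\delta=\{q:|q_t|\le2t\delta\text{ for all }t\}$. The symmetric part of $A$ is positive definite. So for each $a$ the variational inequality

$$a=p+q,\qquad q\in Q_\delta,\qquad (Ap)^T(q'-q)\le0\ \text{ for all }q'\in Q_\delta \tag{4.2}$$

has a unique solution $p=p(a,\delta)$. Let $S(a,\delta)_t=\operatorname{sign}(a_t)\max\{|a_t|-\delta,0\}$, and define

$$\Phi(a,\delta)=\sigma Ap(a,\delta)+\beta\bigl(a-PS(a,\delta)\bigr)+\mu a,$$

$$\tilde F(x)=E\,\Phi\bigl(E^Tx,\delta(x)\bigr)+(\beta+\mu)(x-EE^Tx)-be_1.$$

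The scalar $b$ is chosen below. Let $F$ be the convolution of $\tilde F$ with a fixed smooth probability density supported in the ball of radius $\eta$.

We first check that $\Phi$ is $K^C$-Lipschitz in $(a,\delta)$. Only the term $Ap$ needs attention. For two solutions of (4.2) with the same $\delta$, the differences satisfy $(A\Delta p)^T\Delta q\ge0$, that is,

$$(A\Delta p)^T\Delta a\ge(A\Delta p)^T\Delta p. \tag{4.3}$$

Hence $|A\Delta p|\le4\omega|\Delta a|$ by (4.1). For two solutions with the same $a$ and parameters $\delta,\delta'$, we have $(A(p-p'))^T(q/\delta-q'/\delta')\ge0$. This gives $(A\Delta p)^T\Delta p\le2T^{3/2}|A\Delta p|\,|\delta-\delta'|$, and so $|A\Delta p|\le8\omega T^{3/2}|\delta-\delta'|$.

*The contraction property.* Hold $\delta$ fixed for the moment. In this part of the proof, let $a,p,\hat p,g$ denote the differences, between two points, of the argument, of $p(\cdot,\delta)$, of $S(\cdot,\delta)$ and of $\Phi(\cdot,\delta)$. Put $z=a-P\hat p$. Since $\hat p_t(a_t-\hat p_t)\ge0$ for every $t$,

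$$2a^Tz=|a|^2-|P\hat p|^2+|z|^2\ge|a-\hat p|^2+V(\hat p)+|z|^2\ge\tfrac12V(a)+|z|^2.$$

With (4.1) and (4.3) this yields

$$2a^Tg\ge\sigma\omega|D^Tp|^2+\sigma\omega p_T^2+\sigma\beta V(p)+\tfrac12\beta V(a)+\beta|z|^2+2\mu|a|^2. \tag{4.4}$$

Write $g=\sigma\omega D^Tp+h$, where $h=\sigma\beta(I-P)p+\beta z+\mu a$. Convexity of the square and (3.2) give

$$|g|^2/\omega\le\sigma\omega|D^Tp|^2+|h|^2/\theta,$$

$$2|Pg|^2\le8\sigma\theta^2V(p)+4\sigma\theta\omega p_T^2+4|h|^2.$$

Also $1/\theta+4\le2/\theta$, and by (3.1)

$$\frac2\theta|h|^2\le96\,\theta\bigl(\sigma\beta V(p)+\beta|z|^2\bigr)+6\theta c|a|^2.$$

Since $96\theta\le1/2$ and $8\theta^2=\beta/2$, comparison with (4.4) shows that

$$|g|^2/\omega+2|Pg|^2+c|a|^2+2c\omega V(a)\le2a^Tg-2\theta c|a|^2. \tag{4.5}$$

With $\delta$ fixed, a step $s=Ea+s_\perp$ changes $\tilde F$ by $y=Eg+(\beta+\mu)s_\perp$. As $16\theta^2\le\beta+\mu\le1/2$,

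$$2(\beta+\mu)^2+2c\omega\le2(\beta+\mu)-2\theta c.$$

Combining this with (3.5), (3.6) and (4.5), we get

$$|y|_{B_*^{-1}}^2+c|s|_{B_*}^2\le2s^Ty-(2\theta c-K^C\eta)|s|^2.$$

The function $\delta(x)$ is $\delta_0$-Lipschitz. Letting $\delta$ vary therefore changes $y$ by at most $K^C\delta_0|s|$, and changes the last inequality by at most $K^C\delta_0|s|^2$. Since $\theta c\ge\kappa^{-3/2}$, the map $\tilde F$ satisfies (1.3). Convolution preserves (1.2), so $F\in\mathcal F(r,\omega)$.

*Condition (A).* Suppose that $|a_t|<\delta$ for $t\ge i$. Solve (4.2) with the bounds on $q_t$ removed for $t>i$. The resulting $p$ depends only on $a_1,\dots,a_i$ and $\delta$, and $(Ap)_t=0$ for $t>i$. That is,

$$(\omega+\beta)p_t=\omega p_{t-1}+\beta(Pp)_t\qquad(t>i).$$

Since $P$ is upper triangular with row sums at most $1$, if $\max_{t\ge i}|p_t|$ is attained at some $t>i$, it is also attained at $t-1$. So it is attained at $i$. For $t>i$ it follows that

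$$|a_t-p_t|<\delta+|p_i|<(2i+2)\delta\le2t\delta.$$

The removed bounds hold, so $p=p(a,\delta)$. In addition, $S_t$ and $(PS)_t$ vanish for $t\ge i$.

Thus $\Psi=\Phi-(\beta+\mu)a$ has zero components beyond the $i$th, and it is unchanged when $a_{i+1},\dots,a_T$ are replaced by zero. Where $|e_t^Tx|<\delta(x)$ for all $t\ge i$, we therefore have

$$\tilde F(x)=(\beta+\mu)x-be_1+\sum_{t\le i}\Psi_t\bigl((e_1^Tx,\dots,e_i^Tx,0,\dots,0),\delta(x)\bigr)e_t.$$

Let $F^{(i)}$ be the convolution of the right side with the same density. Then (3.7) gives (A).

*Condition (B).* We have $|\Phi(a,\delta)-A_0a|\le K^C\delta$, where

$$A_0=\sigma\omega D^T+(1+\sigma)\beta(I-P)+\mu I.$$

This matrix has nonpositive off-diagonal entries, and its row and column sums are at least $\mu$. The formula $w_t=\rho^t-\rho^T$ is negative for $t>T$, so extending the sum in $(Pw)_t$ to infinity gives

$$(Pw)_t\ge\frac{\rho^t}{1+\ell(1-\rho)}-\rho^T\ge w_t-\ell(1-\rho)\rho^t.$$

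For $t\ge2$ it follows that

$$(A_0w)_t\le\rho^t\bigl[\mu-(1-\rho)(\sigma\omega-2\beta\ell)\bigr]=\frac{c\rho^t}2\bigl[1+8\theta-(1+50\theta)(1-33\theta)\bigr]\le0.$$

Take $\bar a$ and $b$ from Lemma 3.4. Summing the equations $A_0\bar a=bu_1$ gives $\mu\sum_t\bar a_t\le b\le(A_0)_{11}\le2\omega$. Hence $|\bar a|^2\le2\omega/\mu\le4L$. Finally, $|\tilde F(E\bar a)|\le K^C\delta_0$ and $|F-\tilde F|\le K^C\eta$. So (B) holds, and Theorem 3.3 applies. ∎

**Corollary 4.2.** Inequality (1.4) holds. The first relation in (1.5) holds for $\kappa\ge160000$ and all $\omega\in[1,\infty]$.

*Proof:* In the $B_*$-norm, (3.8) loses at most a factor $\sqrt\omega$. Since $k$ is arbitrary, no factor below the $\rho$ of Theorem 4.1 is attainable. With section 2 this gives (1.4). For (1.5), apply (1.4) to the subclass $\mathcal F(r,\omega')$ with $\omega'=\min\{\omega,\kappa/160000\}$. ∎

Theorem 2.1 does not use diagonality. So (1.4) remains true when $B_*$, still with $I\preceq B_*\preceq\omega I$, ranges over any class of symmetric matrices containing the diagonal ones. Block diagonal and band matrices are examples.

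## 5. Minimization.

For gradients we use the symmetric chain $\omega\sum(a_t-a_{t+1})^2+\mu|a|^2$. It is more delicate to switch off, because the Hessian must dominate a multiple of $V$ at every point. Inequality (3.3) shows what is needed: curvature of order $\ell$ at the index $j$ where the active part of the chain ends. We obtain it from a sum which telescopes over the active part.

**Theorem 5.1.** There is an absolute constant $C_0\ge1$ with the following property. Let $1\le\omega\le\kappa/(8C_0)$, and put

$$\rho=1-\sqrt{2C_0/(\kappa\omega)}.$$

Let $k\ge1$ and $n\ge(\kappa\rho^{-k})^{C_2}$. Then for every $k$-round method there is a map $\nabla f\in\mathcal G(r,\omega)$ on $R^n$ for which (3.8) holds with probability at least $9/10$.

*Proof:* Put $\ell=\sqrt\omega$ and $\mu=C_0/\kappa$. Then $1/\kappa\le\mu\le1/(8\omega)$ and $\ell^2(1-\rho)^2=2\mu$. The constants $C$ below do not depend on $C_0$. Set

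$$\xi=\mu/T,\qquad R=6/\xi,\qquad \Lambda^2=2+2R/\xi.$$

Fix a smooth convex $\Gamma$ with $\Gamma=0$ on $(-\infty,1]$ and $\Gamma'=1$ on $[2,\infty)$, and write $\chi=\Gamma'$. Note that $\Gamma(z)\ge z-2$. Fix also a smooth even function $\psi$ with $\psi(z)=z^2$ on $[-1,1]$, $\ 0\le\psi''\le2$, and $\psi''=0$ outside $[-2,2]$. For $s\le T$ and $t<T$ define

$$\zeta_s=\delta^2\Gamma(a_s^2/\delta^2),\qquad Z_s=\Lambda^2\delta^2\psi\bigl(a_s/(\Lambda\delta)\bigr),$$

$$G_t=\ell^2(a_t-a_{t+1})^2+\xi\sum_{s\ge t}\zeta_s,\qquad N_t=G_t+a_t^2,\qquad W_t=\ell(a_{t+1}^2-a_t^2),$$

$$X_t=\delta^2\Gamma(G_t/\delta^2),\qquad Y_t=\chi\bigl(N_t/(R\delta^2)\bigr)W_t.$$

With a small absolute constant $\nu\in(0,1/2]$, let

$$H(a,\delta)=\sum_{t<T}(X_t+\nu Y_t)+\sum_{s\le T}Z_s+\ell a_1^2+\mu|a|^2,$$

$$f_0(x)=H\bigl(E^Tx,\delta(x)\bigr)+(1+\mu)|x-EE^Tx|^2-2b\,e_1^Tx.$$

The function $H$ is smooth for $\delta>0$ and homogeneous of degree two in $(a,\delta)$. The required $f$ will be a multiple of $f_0$.

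*The Hessian for fixed $\delta$.* By homogeneity we may take $\delta=1$. Primes on functions of $a$ denote derivatives in a direction $v\in R^T$. Put

$$q_t=\ell^2(v_t-v_{t+1})^2+v_t^2+\xi|v|^2.$$

The functions $G_t$ and $N_t$ are nonnegative and convex, with second derivatives at most $Cq_t$ everywhere. Taylor's formula and nonnegativity then give $(G_t')^2\le CG_tq_t$ and $(N_t')^2\le CN_tq_t$. Moreover, $W_t$ is a quadratic form with bounded coefficients in $\ell(a_t-a_{t+1})$ and $a_t$, so

$$|W_t|\le CN_t,\qquad (W_t')^2\le CN_tq_t,\qquad |W_t''|\le Cq_t.$$

As $\chi'$ is supported in $[1,2]$, the chain rule gives

$$0\le X_t''\le Cq_t,\qquad |Y_t''|\le Cq_t. \tag{5.1}$$

Choose $\nu$ so that $\nu|Y_t''|\le q_t$.

If $G_t\le2$, then $\xi(a_t^2-2)\le2$, and so $N_t<R$. Thus at every point either $Y_t$ vanishes nearby, or else $G_t>2$ and $X_t''\ge2\ell^2(v_t-v_{t+1})^2$.

Let $\tau$ be the last index with $|a_\tau|>\Lambda$, or $0$ if there is none, and let $j=\min\{\tau+1,T\}$. For $t<j$ we have $G_t>\xi(\Lambda^2-2)=2R$. So $Y_t=W_t$ nearby, and

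$$X_t''+\nu Y_t''\ge2\ell^2(v_t-v_{t+1})^2+2\nu\ell(v_{t+1}^2-v_t^2).$$

For $t>\tau$ we have $Z_t''=2v_t^2$. By the alternative just noted,

$$X_t''+\nu Y_t''+Z_t''\ge v_t^2-\xi|v|^2\qquad(j\le t<T).$$

Summing these inequalities, we obtain

$$H''\ge\ell v_1^2+2\ell^2\sum_{t<j}(v_t-v_{t+1})^2+2\nu\ell v_j^2+\sum_{t>j}v_t^2+\mu|v|^2.$$

Let $\Omega$ be the matrix with rows $\ell(u_t-u_{t+1})^T$ for $t<T$, and $\sqrt\ell\,u_1^T$. By (3.3) and (5.1),

$$C^{-1}\bigl(V(v)+\mu|v|^2\bigr)\le H''\le C\bigl(|\Omega v|^2+|v|^2\bigr). \tag{5.2}$$

We have $|\Omega|\le C\sqrt\omega$. Inequality (3.2), applied to vectors with last component zero, together with $|Pu_1|\le1/\ell$, gives $|P\Omega^T|\le C$. Let $E_U$ consist of the rows of $E$ indexed by $U$. Lemma 3.2(ii) then gives $|\Omega E_U^T|=|E_U\Omega^T|\le C$. Splitting $s\in R^n$ into its parts on and off $U$, we conclude that $|\Omega E^Ts|\le C|s|_{B_*}$.

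For fixed $\delta$, the second derivative of $f_0$ in the direction $s=Ev+s_\perp$ is $H''+2(1+\mu)|s_\perp|^2$. By (5.2), (3.5) and $\mu\omega\le1$, it lies between $C^{-1}\mu|s|_{B_*}^2$ and $C|s|_{B_*}^2$.

*The dependence on $\delta$.* We claim that all second derivatives of $H$ in $(a,\delta)$ are bounded by $K^C$, and that

$$|\nabla_aH-2A_0a|\le K^C\delta. \tag{5.3}$$

Here $A_0$ is the symmetric matrix with

$$a^TA_0a=\ell^2\sum_{t<T}(a_t-a_{t+1})^2+\sum_t\mu_ta_t^2+(1-\nu)\ell a_1^2+\nu\ell a_T^2,$$

and $\mu_t=\mu+\xi\min\{t,T-1\}\in[\mu,2\mu]$.

It suffices to check the claim at $\delta=1$. For $a_s>2\Lambda\delta$, and again for $a_s<-2\Lambda\delta$, the functions $\zeta_s$ and $Z_s$ are quadratic polynomials in $(a_s,\delta)$. Their second derivatives are thus bounded by $K^C$ everywhere. So are $\partial_\delta\zeta_s$, $\ \partial_{a_s}\zeta_s-2a_s$ and $\partial_{a_s}Z_s$. Where $N_t>2R\delta^2$, we have $X_t=G_t-\text{const}\cdot\delta^2$ and $Y_t=W_t$. Elsewhere, $G_t$, $N_t$, $W_t$ and their first derivatives are bounded by $K^C$. The claim follows from the chain rule.

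Euler's identity now gives $|\partial_\delta H|\le K^C(|a|+\delta)$. Also $|\nabla\delta(x)|\le\delta_0$ and $|\nabla^2\delta(x)|\le\delta_0(1+|x|^2)^{-1/2}$. Hence the terms containing a derivative of $\delta(x)$ contribute at most $K^C\delta(x)$ to $\nabla f_0$, and at most $K^C\delta_0$ to $\nabla^2f_0$. For an absolute constant $C_3\ge1$ we therefore have

$$C_3^{-1}\mu B_*\preceq\nabla^2f_0\preceq C_3B_*.$$

Take $C_0=C_3^2$ and $f=(1+r)f_0/C_3$. Then $(1-r)B_*\preceq\nabla^2f\preceq(1+r)B_*$, so $\nabla f\in\mathcal G(r,\omega)$.

*Condition (A).* Suppose that $|a_t|<\delta/(2\ell)$ for $t\ge i$. Then $\zeta_t$, $X_t$ and $Y_t$ vanish, and $Z_t=a_t^2$, for $t\ge i$. The terms with $t<i$ involve only $a_1,\dots,a_i$ and $\delta$. With $a_t=e_t^Tx$, this gives

$$f_0(x)=H\bigl((a_1,\dots,a_i,0,\dots,0),\delta(x)\bigr)+(1+\mu)\Bigl(|x|^2-\sum_{t\le i}a_t^2\Bigr)-2ba_1.$$

The right side is determined by $e_1,\dots,e_i$, so (3.7) gives (A) for $f$.

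*Condition (B).* Let $w_t=\rho^t-\rho^T$. For $2\le t<T$,

$$(A_0w)_t=-\ell^2(1-\rho)^2\rho^{t-1}+\mu_tw_t\le0,$$

and $(A_0w)_T\le0$ because $w_T=0$. Take $\bar a$ and $b$ from Lemma 3.4. The vector $\bar a$ minimizes $a^TA_0a$ subject to $a_1=1$. Comparing it with $a_t=\max\{1-(t-1)/L,0\}$, we find

$$\mu|\bar a|^2\le\bar a^TA_0\bar a-(1-\nu)\ell\le\ell^2/L+2\mu L\le4\mu L.$$

By (5.3) and the estimate for the terms containing $\nabla\delta$, we have $|\nabla f(E\bar a)|\le K^C\delta_0$. Theorem 3.3 completes the proof. ∎

**Corollary 5.2.** The second relation in (1.5) holds for $\kappa\ge8C_0$ and all $\omega\in[1,\infty]$.

*Proof:* Argue as in Corollary 4.2, using Theorem 5.1 with $\omega'=\min\{\omega,\kappa/(8C_0)\}$. ∎

The bounds do not require extreme accuracy. In Theorems 4.1 and 5.1, take $\omega$ to be a small constant multiple of $\kappa$, and take the largest $k$ with $\rho^k\ge1/2$. Then, in a dimension polynomial in $\kappa$, reducing the Euclidean error by more than a factor of $100$ requires order $\kappa^2$ rounds for equations and order $\kappa$ rounds for minimization. Allowing an overhead of $n^{o(1)}$ therefore does not improve either exponent.

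The restrictions to nonlinear maps and growing dimension should be kept in mind. Our theorems make no assertion about linear systems, and they do not conflict with superlinear convergence in a fixed dimension. The leading constant is determined only for equations, and only as $\omega(1-r)\to0$.
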